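# Linear Representations for Kernel Estimators of Entropy and Other Integral Functionals under Second Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat f_{n,h}$ be a kernel estimator of a density $f$ on $\mathbb R^d$. We show that $\int\Phi(\hat f_{n,h})$, centered at its mean, is the centered average of the $\Phi'(f(X_i))$, plus a remainder that is $o(n^{-1/2})$ in quadratic mean whenever $h\to0$ and $nh^d\to\infty$. The kernel is a bounded density with a suitable moment. The derivative $\Phi'$ is almost surely continuous at $f(X_1)$, and may grow polynomially at infinity and like $u^{-a}$, $a<1/2$, at zero. The density need only satisfy two second moment conditions. Under Hölder type conditions on $\Phi'$ and the kernel, the remainder is almost surely $o(\sqrt{\log\log n/n})$, uniformly in the bandwidth. For the entropy and for $\int f^\nu$, $\nu>1/2$, with a rapidly decreasing kernel, the conditions on $f$ are necessary and sufficient for the central limit theorem about the mean to hold along all such bandwidth sequences.

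**Keywords:** Kernel Density Estimators, Entropy, Uniform in Bandwidth, Central Limit Theorem, Law of the Iterated Logarithm.

## 1 Introduction

Let $X,X_1,X_2,\ldots$ be i.i.d. with Lebesgue density $f$ on $\mathbb R^d$. We study plug-in estimators of functionals
$$T(f)=\int\Phi(f(x))\,dx,\qquad \Phi(u)=\int_0^u\Phi_1(v)\,dv.\tag{1}$$
The main special cases are the negative entropy and the power integrals behind the Rényi entropies,
$$H(f)=\int f\log f\qquad\text{and}\qquad I_\nu(f)=\int f^\nu .$$
With $K_h(x)=h^{-d}K(x/h)$, the kernel density estimator and its mean are
$$\hat f_{n,h}(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad f_h=K_h*f.\tag{2}$$
Call a sequence $h_n$ *admissible* if $h_n\to0$ and $nh_n^d\to\infty$. Put $|L|_\lambda=\int(1+|x|)^\lambda|L(x)|\,dx$. Our standing assumption on the kernel is

(K.i) $0\le K\le\kappa<\infty$, $\int K=1$, and $|K|_\lambda<\infty$ for some $\lambda>0$.

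For almost sure statements we add

(K.ii) $|K_s-K|_\lambda\le C(s-1)^\gamma$ for some $0<\gamma\le1$ and all $1\le s\le2$.

For necessity we use

(K.iii) $\sup_x(1+|x|)^mK(x)<\infty$ for every $m$.

The uniform, Epanechnikov, double exponential and normal kernels meet all three conditions, for every $\lambda$.

Our starting point is Mason (2003), who took $d=1$ and wrote
$$T(\hat f_{n,h})-T(f_h)=\int\Phi_1(f_h)(\hat f_{n,h}-f_h)+R_n(h).\tag{3}$$
His assumptions make $\Phi_1$ Hölder of order $0<\alpha\le1$. His Theorem 1 states that along any sequence $h=h_n\le1$, $R_n=O_p((nh)^{-\alpha})$ and
$$R_n=O\left(\Big(1+\frac{(\log n)^{(1+\alpha)/2}}{n^{(1-\alpha)/2}}\Big)\frac1{(nh)^\alpha}\right),\quad\text{a.s.}\tag{4}$$
He deduced a central limit theorem [CLT] for bounded $f$, and a law of the iterated logarithm [LIL] when $f$ also satisfies a Hölder type condition. The CLT requires at least $nh^2\to\infty$. The entropy is excluded, and he left aside the problem of representing it under minimal assumptions.

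For smooth densities and the double exponential kernel, an almost sure representation of the entropy estimator is due to Eggermont and LaRiccia (1999); see also Hall and Morton (1993). Mason, Nadaraya and Sokhadze (2010) extended the bounded difference argument behind (4) to more general functionals. Giné and Mason (2008) obtained uniform in bandwidth limit theorems for smooth functionals through local $U$-statistics, and Bouzebda and Elhattab (2011) proved uniform in bandwidth consistency for the entropy. More is known for $I_2$, where the Hoeffding decomposition reaches the range $nh^d\to\infty$ (Giné and Nickl, 2008; Cattaneo and Jansson, 2019) and $R_n-ER_n$ obeys its own LIL (Giné and Mason, 2004). For nearest neighbor estimators of entropy, Delattre and Fournier (2017) and Berrett, Samworth and Yuan (2019) proved CLTs under regularity conditions on $f$, and Devroye and Györfi (2021) characterized consistency without smoothness.

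In this paper we center at $m_n(h)=ET(\hat f_{n,h})$ and obtain a representation for all admissible bandwidths, in every dimension. It covers $H$ and $I_\nu$, $\nu>1/2$, and it asks of $f$ only two integrability conditions. In particular $f$ may be unbounded and nowhere continuous. Section 2 contains the representation. Section 3 shows that, for $H$ and $I_\nu$ and under (K.iii), the two conditions are exactly what is needed for the CLT along all admissible sequences. Section 4 gives the LIL. Section 5 determines when the entropy estimator may be centered at $H(f_h)$. We make no claim about the rate of the smoothing bias $T(f_h)-T(f)$, which depends on the smoothness of $f$.

## 2 Representations under Second Moment Conditions

An *envelope* is a function $w:(0,\infty)\to[1,\infty)$, nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$, such that $u^aw(u)$ is nondecreasing and $u^{-b}w(u)$ is nonincreasing for some $0<a<1/2$ and $b>0$. We fix an envelope and require
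$$\lambda>2ad/(1-2a)$$
in (K.i). The conditions on $\Phi$ are

(Φ.i) $\Phi_1$ is Borel, $|\Phi_1|\le w$, and $\Phi_1$ is almost surely continuous at $f(X)$;

(Φ.ii) for some $\alpha>0$, $|\Phi_1(v)-\Phi_1(u)|\le Cw(u)|v/u-1|^\alpha$ whenever $|v/u-1|\le1/2$.

For $j\in\mathbb Z^d$ let $Q_j=j+[0,1)^d$ and $p_j=P\{X\in Q_j\}$. Terms with $p_j=0$ are omitted from sums. The conditions on $f$ are

(f.i) $\int_{\{f>1\}}f\,w^2(f)<\infty$;

(f.ii) $\sum_jp_j\,w^2(p_j)<\infty$.

Put $\psi=\Phi_1\circ f$. We shall see that these conditions imply $\sigma^2:=\operatorname{Var}\psi(X)<\infty$. Define the remainder $\rho_n(h)$ by
$$T(\hat f_{n,h})-m_n(h)=n^{-1}\sum_{i=1}^n\{\psi(X_i)-E\psi(X)\}+\rho_n(h).\tag{5}$$
Throughout, $\mathcal H_n=[\underline h_n,\overline h_n]$, where $\underline h_n\le\overline h_n$ are arbitrary admissible sequences.

**Theorem 1.** *Assume (K.i), (Φ.i), (f.i) and (f.ii). Then*
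$$\sup_{h\in\mathcal H_n}nE\rho_n^2(h)\to0.\tag{6}$$
*If (K.ii) and (Φ.ii) also hold, then*
$$\sup_{h\in\mathcal H_n}|\rho_n(h)|=o\left(\sqrt{\log\log n/n}\right),\quad\text{a.s.}\tag{7}$$

Centering at $T(f_h)$ instead of $m_n(h)$ adds to $\rho_n(h)$ the deterministic term
$$B_n(h)=m_n(h)-T(f_h)=ER_n(h).\tag{8}$$
The following corollary is therefore immediate.

**Corollary 1.** *Let $h=h_n$ be admissible, and replace $m_n(h)$ by $T(f_h)$ in (5). Under the assumptions for (6), the new remainder is $o_p(n^{-1/2})$ if and only if $B_n(h_n)=o(n^{-1/2})$. Under those for (7), it is almost surely $o(\sqrt{\log\log n/n})$ if and only if $B_n(h_n)$ is.*

The chaining used for (7) also replaces $\log n$ by $\log\log n$ in (4), uniformly in $h$.

**Proposition 1.** *Let $\Phi_1$ be Hölder of order $0<\alpha\le1$ on $[0,\infty)$, and assume (K.i) and (K.ii). For every density $f$, almost surely and uniformly in $n^{-1}\le h^d\le1$,*
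$$R_n(h)=O\left(\Big(1+\frac{(\log\log n)^{(1+\alpha)/2}}{n^{(1-\alpha)/2}}\Big)\frac1{(nh^d)^\alpha}\right).\tag{9}$$

**Remark 1.** Conditions (Φ.i) and (Φ.ii) hold in each of the following cases.

| Functional | $w(u)$ | (f.i) and (f.ii) reduce to |
|---|---|---|
| $\Phi_1$ Hölder of order $\alpha$ | $C(1\vee u^\alpha)$ | $\int f^{1+2\alpha}<\infty$ |
| $I_\nu$, $\nu>1$ | $\nu(1\vee u^{\nu-1})$ | $\int f^{2\nu-1}<\infty$ |
| $H$ | $1/a+\lvert\log u\rvert$ | $\int f(\log^+f)^2<\infty$ and $\sum p_j\log^2p_j<\infty$ |
| $I_\nu$, $1/2<\nu<1$ | $1\vee u^{\nu-1}$ | $\sum p_j^{2\nu-1}<\infty$ |

In the first three rows $a$ can be arbitrarily small, so any $\lambda>0$ will do. In the last row $a=1-\nu$.

**Remark 2.** The condition $nh^d\to\infty$ cannot be relaxed in (6). Take $T=I_2$ and $\int f^3<\infty$, and put $J(x)=\int K(u)K(u+x)\,du$. The degenerate term in the Hoeffding decomposition of $I_2(\hat f_{n,h})$ is orthogonal to all sums of functions of single observations. The standard computation of its variance gives, as $h\to0$ and $n\to\infty$,
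$$nE\rho_n^2(h)\ge(2+o(1))(nh^d)^{-1}\int J^2\int f^2.$$

### 2.1 Moment Bounds

We do not use a second order Taylor expansion. Instead we measure the effect of deleting one observation. Efron–Stein bounds of this kind were used for discrete plug-in entropy by Antos and Kontoyiannis (2001). We need moments of order $\log\log n$, for which we rely on Boucheron et al. (2005). Write $\|Y\|_q=(E|Y|^q)^{1/q}$.

**Fact 1.** *Let $Z\ge0$ be a bounded function of finitely many independent variables $X_i$, and let $Z_i\ge0$ be a bounded function of all of them but $X_i$.*

*(a) For $1<s\le2$, $EZ^s-(EZ)^s\le\sum_iE[Z^s-Z_i^s-sZ_i^{s-1}(Z-Z_i)]$.*

*(b) If $0\le Z-Z_i\le c$ and $\sum_i(Z-Z_i)\le rZ$ with $r\ge1$, then $\|Z\|_q\le EZ+crq/2$ for all integers $q\ge1$.*

Part (a) combines the tensorization inequality of Latała and Oleszkiewicz (2000) with (3.7) of Boucheron et al. (2005). Part (b) follows from Corollary 1 of the latter paper. The next lemma is a two-sided variant of their Theorem 4 and is proved by their method.

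**Lemma 1.** *Let $F$ be a bounded function of finitely many independent variables $X_i$, and let $F_i$ be a bounded function of all of them but $X_i$. Put $D_i=F-F_i$, $W=\sum_iD_i^2$ and $M=\max_i|D_i|$. For integers $q\ge2$,*
$$\|F-EF\|_q\le2\sqrt q\,\|\sqrt W\|_q+q\|M\|_q.$$

*Proof.* Let $Y=|F-EF|$, $Y_i=|F_i-EF|$ and $y_j=\|Y\|_j$. Fact 1(a), with $Z=Y^{j-1}$ and $s=j/(j-1)$, gives
$$y_j^j-y_{j-1}^j\le j\sum_iE\int_{Y_i}^Y(t-Y_i)t^{j-2}dt\le\frac j2E\left[W(Y+M)^{j-2}\right].$$
Set $v=4\|W\|_{q/2}+q\|M\|_q^2$. It suffices to show that $y_j^2\le jv$ for $2\le j\le q$. For $j=2$ this follows from the Efron–Stein inequality $\operatorname{Var}F\le EW$.

Suppose that it holds for $j-1$ and fails for $j$. Then $\|M\|_q\le y_j/j$, so by Hölder's inequality the right side above is at most $ejvy_j^{j-2}/8\le ey_j^j/8$. The left side is at least $(1-(1-1/j)^{j/2})y_j^j\ge(1-e^{-1/2})y_j^j$. This is impossible, since $1-e^{-1/2}>e/8$. □

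Let $G(u)=uw^2(u)$, with $G(0)=0$, and $S(g)=\int G(g)$. Put $\theta=1-2a$ and fix an integer $r\ge1+2b$. The function $G$ is nondecreasing, $|\Phi|\le2G$, and
$$G(tu)\le\max(t^\theta,t^r)G(u).\tag{10}$$
It follows that $G^{1/r}$ is subadditive and that $G(u)-G(u-k)\le rkG(u)/u$ for $0<k\le u$. For such $k$ and $u$ we also have
$$\Phi(u)-\Phi(u-k)=k\int_0^1\Phi_1(u-tk)\,dt,\qquad w(u-tk)\le(1-t)^{-a}w(u).\tag{11}$$
Products such as $kw(u)$ are read as zero when $k=0$.

To compare different sample sizes and bandwidths we use the following sums. Let $N\ge8$ and $N^{-1}\le h^d\le1$. Let $L_1,\ldots,L_{2N}$ be functions with $0\le L_i\le C_0$ and $|L_i|_\lambda\le C_0$. Put
$$k_i(y)=\frac1{Nh^d}L_i\Big(\frac{y-X_i}h\Big),\qquad g=\sum_ik_i,\qquad \ell=\frac1N\sum_i|L_i|_\lambda.$$

**Lemma 2.** *Assume (f.i) and (f.ii). For integers $1\le q\le\log N$,*
$$\|S(g)\|_q\le C\ell^{\theta/2},\tag{12}$$
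$$\Big\|\max_i\int k_i\,w(g)\Big\|_q\le CN^{-1/2-\theta/(2r)},\tag{13}$$
*where $C$ depends only on $C_0,f,w,a,r,\lambda$ and $d$.*

*Proof.* Since $\lambda\theta/(1-\theta)>d$, Hölder's inequality gives $\int L_i^\theta\le C|L_i|_\lambda^\theta$. As $k_i\le C_0$ and $h\le1$, (10) yields
$$S(k_i)\le C\int k_i^\theta\le C(|L_i|_\lambda/N)^\theta\le C\min(\ell,N^{-1})^\theta.\tag{14}$$
By Minkowski's inequality $S^{1/r}$ is subadditive. Hence $S(g)\le CN^r\ell^\theta$ for every sample and every $f$. In particular, $T(g)$ is a bounded random variable.

We next show that $ES(g)\le C\ell^\theta$. Write $G\le G_0+G_1$, where
$$G_0(u)=uw^2(u\wedge1),\qquad G_1(u)=uw^2(u\vee1).$$
Let $L=N^{-1}\sum_iL_i$ and $\mu=Eg=L_h*f$.

The ratio $G_0(u)/u$ is nonincreasing and $G_0(u)/u^\theta$ is nondecreasing. Thus $G_0$ is subadditive, $G_0(tu)\le\max(t,t^\theta)G_0(u)$, and $G_0(u)\le(1+u/m)G_0(m)$ for $m>0$. The last bound gives $EG_0(Y)\le2G_0(EY)$ for $Y\ge0$. Set
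$$\pi_l=\int L(u)1\{hu\in l+(-1,1)^d\}\,du.$$
Then $\int_{Q_j}\mu\le\sum_l\pi_lp_{j-l}$ and $\sum_l(1+|l|)^\lambda\pi_l\le C\ell$. By Hölder's inequality $\sum_l\pi_l^\theta\le C\ell^\theta$. Averaging over the sample and over each unit cube, we get
$$E\int G_0(g)\le2\sum_jG_0\Big(\int_{Q_j}\mu\Big)\le C\sum_l\pi_l^\theta\sum_jG_0(p_j)\le C\ell^\theta.$$
The same computation shows that (K.i) and (f.ii) alone imply
$$\int G_0(f)+\sup_{0<h\le1}\int G_0(f_h)<\infty.\tag{15}$$
Together with (f.i), this makes $S(f)$, $T(f)$, $T(f_h)$ and $\sigma^2$ finite.

For $G_1$, write $v(u)=w^2(u\vee1)$, fix $y$, and put $m=\mu(y)\vee1$. The function $v$ is nondecreasing and $v(u)\le v(m)(1+(u/m)^r)$. Rosenthal's inequality gives $E(g(y)+C_0)^r\le Cm^r$. Since $k_i(y)\le C_0$ is independent of $g(y)-k_i(y)$,
$$EG_1(g(y))=\sum_iE[k_i(y)v(g(y))]\le\mu(y)Ev(g(y)+C_0)\le CG_1(\mu(y)).$$
Now $G_1$ is within constant factors of the convex function $\int_0^uv$, and $G_1(tu)\le CtG_1(u)$ for $t\le2C_0$. Jensen's inequality therefore gives $\int G_1(\mu)\le C\ell\int G_1(f)\le C\ell$. As $\ell\le2C_0$, we have shown that $ES(g)\le C\ell^\theta$.

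Let $Z=S(g)^{1/r}$ and $Z_i=S(g-k_i)^{1/r}$. By (14), $0\le Z-Z_i\le C(\ell/N)^{\theta/(2r)}$. Moreover,
$$Z^{r-1}\sum_i(Z-Z_i)\le\sum_i\{S(g)-S(g-k_i)\}\le rS(g)=rZ^r.$$
Fact 1(b) gives $\|Z\|_{rq}\le C\ell^{\theta/r}+C(\ell/N)^{\theta/(2r)}\log N\le C\ell^{\theta/(2r)}$, which is (12).

For (13), choose $z\ge1$ with $G(z)=NG(1)$. By (10), $z\ge N^{1/r}$, so that $w^2(z)\le CN^{1-1/r}$. We bound $w(g)$ by $Ck_i^{-a}$ on $\{g\le1\}$, by $w(z)$ on $\{1<g\le z\}$, and by $G(g)/(zw(z))\le G(g)w(z)/N$ on $\{g>z\}$. Since $\int k_i^{1-a}\le CN^{a-1}$, $\int k_i\le C_0/N$ and $k_i\le C_0$, we obtain
$$\int k_iw(g)\le CN^{a-1}+C(1+S(g))w(z)/N.$$
Now (13) follows from (12). □

**Lemma 3.** *Assume (K.i), (f.i) and (f.ii). For $A>2$ let*
$$\varepsilon(A)=\sup\Big\|\int G(\hat f_{n,h})\,1\{\hat f_{n,h}\notin[2/A,A]\}\Big\|_q,$$
*the supremum being over $n\ge8$, $n^{-1}\le h^d\le1$ and integers $1\le q\le\log n$. Then $\varepsilon(A)\to0$ as $A\to\infty$.*

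*Proof.* We enlarge the envelope by the de la Vallée Poussin argument. Given $\eta>0$, choose $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\ge1/\eta$ and, for $k\ge1$,
$$\int_{\{\log f\ge t_k\}}G(f)+\sum_{j:\,\log p_j\le-t_k}G(p_j)\le e^{-3k}.$$
Let $\zeta$ be piecewise linear with $\zeta(t_k)=k$, and put $\tilde w(u)=w(u)e^{\zeta(|\log u|)}$. For small $\eta$, this is an envelope with exponents $a+\eta$ and $b+\eta$ for which the requirement on $\lambda$ still holds. It satisfies (f.i) and (f.ii), and $\tilde w/w\to\infty$ at $0$ and at $\infty$. Apply (12) to $\tilde w$, with $N=n$ and $L_i=K1\{i\le n\}$. □

### 2.2 Proof of Theorem 1

We first clip $\Phi_1$, as Delattre and Fournier (2017) do with the logarithm. For $A>2$ define
$$\chi_A(u)=\Phi_1((u\vee A^{-1})\wedge A),\qquad\psi_A=\chi_A\circ f,$$
$$F_{n,h}=T(\hat f_{n,h})-n^{-1}\sum_{i=1}^n\psi_A(X_i),\qquad \bar F_{n,h}=F_{n,h}-EF_{n,h}.$$
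Constants written $C_A$ may depend on $A$, and those written $C$ do not. The order $q$ is always an integer.

**Lemma 4.** *Under the assumptions for (6), as $h\to0$ and $nh^d\to\infty$,*
$$\limsup\ \max_{2\le q\le\log n}\sqrt{n/q}\,\|\bar F_{n,h}\|_q\le C\sqrt{\varepsilon(A)}.$$

*Proof.* Let $g=\hat f_{n,h}$ and $k_i=n^{-1}K_h(\cdot-X_i)$. We apply Lemma 1, obtaining $F_i$ by deleting $k_i$ and $\psi_A(X_i)/n$. By (11),
$$D_i=\int_0^1\!\!\int k_i(y)\{\Phi_1(g(y)-tk_i(y))-\psi_A(X_i)\}\,dy\,dt.$$
From (11) and (13), $q\|M\|_q=o(\sqrt{q/n})$ uniformly in $q\le\log n$. Since $\int k_i=1/n$, the Cauchy–Schwarz inequality gives $nW\le3(J_1+J_2+J_3)$, where
$$\begin{aligned}
J_1&=\sum_i\int_0^1\!\!\int k_i\,(\Phi_1-\chi_A)^2(g-tk_i)\,dy\,dt,\\
J_2&=\sum_i\int_0^1\!\!\int k_i\,\{\chi_A(g-tk_i)-\chi_A(f)\}^2\,dy\,dt,\\
J_3&=n^{-1}\sum_i\int K(u)\{\psi_A(X_i+hu)-\psi_A(X_i)\}^2\,du.
\end{aligned}$$

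We have $|\Phi_1(u)-\chi_A(u)|\le2w(u)1\{u\notin[1/A,A]\}$ and, eventually, $k_i\le\kappa/(nh^d)\le1/A$. Hence (11) gives $\|J_1\|_q\le4\varepsilon(A)/\theta$.

Let $\Delta=\int|g-f|$. Devroye (1983) proved that $E\Delta\to0$ for every density when $h\to0$ and $nh^d\to\infty$. Lemma 1 gives $\|\Delta-E\Delta\|_q\le2\sqrt{q/n}+q/n$, so $\|\Delta\|_q\to0$ uniformly in $q\le\log n$. Let $\omega_\eta(y)$ be the oscillation of $\chi_A$ on $(f(y)-2\eta,f(y)+2\eta)$. Once $\kappa/(nh^d)<\eta$,
$$J_2\le\int g\,\omega_\eta^2+C_A\int_{\{|g-f|>\eta\}}g\le\int f\omega_\eta^2+C_A\int_{\{f>1/\eta\}}f+C_A(1+\eta^{-2})\Delta.$$
By (Φ.i) and dominated convergence, the first two terms on the right vanish as $\eta\to0$. Thus $\|J_2\|_q\to0$ uniformly in $q\le\log n$.

Finally, $J_3$ is an average of i.i.d. variables bounded by $C_A$. Its mean tends to zero, because $\psi_A$ is bounded and translation is continuous in $L^1_{\rm loc}$. By Lemma 1, $\|J_3\|_q\to0$ uniformly as well. □

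For the second part of the theorem we also need increments. A *block* is a set of pairs $(n,h)$ with $N\le n\le2N$ and $h_0\le h\le2h_0$. Within a block we use the distance $\delta=|n-n'|/N+|h-h'|/h_0$.

**Lemma 5.** *Under the assumptions for (7) there is a $\beta>0$ such that, in every block with $Nh_0^d\ge1$ and $2h_0\le1$, and for $2\le q\le\log N$,*
$$\|\bar F_{n,h}-\bar F_{n',h'}\|_q\le C_A\,\delta^\beta\sqrt{q/N}.$$
*Moreover, $\bar F_{n,h}$ is continuous in $h$ on the block.*

*Proof.* We may assume that $h\le h'$, $\delta>0$ and $\alpha\le1/2$. Write $g=\hat f_{n,h}=\sum k_i$ and $g'=\hat f_{n',h'}=\sum k_i'$. These are sums of the kind treated in Lemma 2, with
$$L_i=(N/n)K\,1\{i\le n\},\qquad L_i'=(N/n')K_{h'/h}\,1\{i\le n'\}.$$
So is $e=\sum e_i$, where $e_i=|k_i-k_i'|$, and for this sum (K.ii) gives $\ell\le C\delta^\gamma$. Thus
$$\|S(g)\|_q+\|S(g')\|_q\le C,\qquad\|S(e)\|_q\le C\delta^{\gamma\theta/2}.\tag{16}$$

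We apply Lemma 1 to $T(g)-T(g')$. With $u=g-tk_i$ and $u'=g'-tk_i'$,
$$D_i=\int_0^1\!\!\int\{k_i\Phi_1(u)-k_i'\Phi_1(u')\}\,dy\,dt.$$
Note that $|u-u'|\le e$. Fix $0<\eta\le1/2$ and let $\mathcal B=\{y:e(y)>\eta^2g(y)\}$. If $y\notin\mathcal B$ and $t\le1-\eta$, then $u\ge\eta g$, and so $|u-u'|\le\eta u$. By (Φ.i), (Φ.ii) and (11), the absolute value of the integrand is then at most
$$C(\eta^\alpha k_i+e_i)(1-t)^{-a}w(g).$$
In all cases it is at most $(1-t)^{-a}\{k_iw(g)+k_i'w(g')\}$. Since $\int_{1-\eta}^1(1-t)^{-a}dt\le2\eta^{\alpha}$,
$$|D_i|\le C\int(\eta^\alpha+1_{\mathcal B})\{k_iw(g)+k_i'w(g')\}+C\int_{\mathcal B^c}e_iw(g).$$
Each of $k_i,k_i',e_i$ has integral at most $2/N$. On $\mathcal B$ both $g$ and $g'$ are at most $2e/\eta^2$. The Cauchy–Schwarz inequality and (10) now give
$$\begin{aligned}
NW&\le C\int(\eta^{2\alpha}+1_{\mathcal B})\{G(g)+G(g')\}+C\int_{\mathcal B^c}e\,w^2(g)\\
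&\le C\eta^{2\alpha}\{S(g)+S(g')\}+C\eta^{-2r}S(e).
\end{aligned}$$

Take $\eta=\frac12(\delta/2)^{\gamma\theta/(8r)}$. By (16), $\|\sqrt W\|_q\le C\delta^{2\beta}N^{-1/2}$ for some $0<\beta\le1/2$. This also bounds $\|M\|_q$, while (13) gives $\|M\|_q\le CN^{-1/2-\theta/(2r)}$. Taking the geometric mean,
$$q\|M\|_q\le Cq\,\delta^\beta N^{-1/2-\theta/(4r)}\le C\delta^\beta\sqrt{q/N}.$$
Lemma 1 therefore gives the required bound for the centered version of $T(g)-T(g')$.

The linear part of the increment is $\sum_ic_i\{\psi_A(X_i)-E\psi_A(X)\}$ with $\sum c_i^2\le C\delta/N$. By Hoeffding's inequality its $q$-norm is at most $C_A\sqrt{q\delta/N}$.

For continuity, distinguish the cases $|u-u'|\le\eta u$ and $|u-u'|>\eta u$ to see that, for all $u,u'\ge0$,
$$|\Phi(u)-\Phi(u')|\le C\eta G(u)+C\eta^{-r}G(|u-u'|).$$
The deterministic bound following (14) then gives $|T(g)-T(g')|\le CN^r(\eta+\eta^{-r}\delta^{\gamma\theta})$. So $T(\hat f_{n,h})$ is continuous in $h$, uniformly over samples, and its expectation is continuous too. □

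We can now prove the theorem. We have
$$\rho_n(h)=\bar F_{n,h}+n^{-1}\sum_{i=1}^n\{(\psi_A-\psi)(X_i)-E(\psi_A-\psi)(X)\}.\tag{17}$$
Also $E(\psi_A-\psi)^2(X)\le4\int G(f)1\{f\notin[1/A,A]\}\to0$ as $A\to\infty$. Thus (6) follows from Lemma 3 and Lemma 4 with $q=2$.

For (7), let $N=2^k$ and $q=\lceil\log\log N\rceil$. Consider the blocks with $h_0$ an integer power of $2$ that meet $\{(n,h):N\le n\le2N,\ h\in\mathcal H_n\}$. There are $O(\log N)$ of them, and on them $h\to0$ and $Nh^d\to\infty$ uniformly as $k\to\infty$.

In one such block, let $\Gamma_j$ be the grid with mesh $N2^{-(j\wedge k)}$ in $n$ and $h_02^{-j}$ in $h$. It has at most $4^{j+1}$ points, and each point of $\Gamma_{j+1}$ is within distance $2^{-j}$ of $\Gamma_j$. The $q$-norm of a maximum of $m$ variables is at most $m^{1/q}$ times the largest of their $q$-norms. Fix $j_0$. By continuity and Lemmas 4 and 5, for large $k$,
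$$\begin{aligned}
\Big\|\sup_{\rm block}|\bar F_{n,h}|\Big\|_q&\le4^{(j_0+1)/q}\max_{\Gamma_{j_0}}\|\bar F_{n,h}\|_q+C_A\sqrt{q/N}\sum_{j\ge j_0}4^{(j+2)/q}2^{-j\beta}\\
&\le\sqrt{q/N}\left\{C\sqrt{\varepsilon(A)}+C_A2^{-j_0\beta/2}+o(1)\right\}.
\end{aligned}\tag{18}$$
Taking the maximum over all the blocks costs a factor $(C\log N)^{1/q}$, which is bounded. A variable exceeds $\exp(2)$ times its $q$-norm with probability at most $\exp(-2q)\le(k\log2)^{-2}$, and this is summable in $k$. Applying the Borel–Cantelli lemma and then letting $j_0\to\infty$, we get
$$\limsup_{n\to\infty}\sqrt{n/\log\log n}\,\sup_{h\in\mathcal H_n}|\bar F_{n,h}|\le C\sqrt{\varepsilon(A)},\quad\text{a.s.}$$
The sum in (17) does not involve $h$. By the Hartman–Wintner LIL, its contribution to the corresponding upper limit for $\rho_n$ is at most $\sqrt2\,\|(\psi_A-\psi)(X)\|_2$. Letting $A\to\infty$ along the integers proves (7). □

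### 2.3 Proof of Proposition 1

Put $\nu=1+\alpha$. As in Mason (2003), we start from $|R_n(h)|\le C\|\hat f_{n,h}-f_h\|_{L^\nu}^\nu$ and use the inequalities of von Bahr and Esseen (1965) and of McDiarmid.

Let $g=\sum k_i$ be as before Lemma 2, but with any $h>0$ and with signed $L_i$ satisfying $|L_i|\le C_0$ and $\int|L_i|\le C_0$. Put $\ell=N^{-1}\sum\int|L_i|$. The norms $\|k_i\|_{L^\nu}$ are nonrandom, and
$$\sum_i\|k_i\|_{L^\nu}^\nu\le C\ell(Nh^d)^{-\alpha},\qquad\sum_i\|k_i\|_{L^\nu}^2\le C\ell N^{-1}h^{-2d\alpha/\nu}.$$
Let $Z=\|g-Eg\|_{L^\nu}$. The von Bahr–Esseen inequality bounds $EZ^\nu$ by a constant times the first sum. McDiarmid's inequality bounds $\|Z-EZ\|_q^2$ by $Cq$ times the second. Hence
$$\|Z\|_q\le C\sqrt\ell\,v(h),\qquad v(h)=(Nh^d)^{-\alpha/\nu}+h^{-d\alpha/\nu}\sqrt{q/N}.$$

On a block, the $L^\nu$-valued process $(\hat f_{n,h}-f_h)/v(h_0)$ is continuous in $h$. By the last bound its $q$-norm is at most $C$, and its increments have $q$-norm at most $C\delta^{\gamma/2}$. The range $n^{-1}\le h^d\le1$ is covered by $O(\log N)$ blocks. The chaining (18) and the Borel–Cantelli argument following it show that, almost surely, these processes are eventually bounded by a constant. Raising to the power $\nu$ gives (9). □

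## 3 Central Limit Theorem, Its Converse and a Law of Large Numbers

**Corollary 2.** *Under the assumptions for (6), for every admissible sequence, $n\operatorname{Var}T(\hat f_{n,h_n})\to\sigma^2$ and*
$$\sqrt n\,\{T(\hat f_{n,h_n})-m_n(h_n)\}\to_dN(0,\sigma^2).\tag{19}$$
*Under the assumptions for (7), $\sup_{h\in\mathcal H_n}|T(\hat f_{n,h})-T(f)|\to0$ almost surely.*

*Proof.* By Theorem 1, we only need to check that $m_n(h)\to T(f)$ as $h\to0$ and $nh^d\to\infty$. Multiply $\Phi$ by a Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $[2/A,A]$ and compactly supported in $(0,\infty)$. The product is Lipschitz, so
$$|m_n(h)-T(f)|\le C_AE\int|\hat f_{n,h}-f|+2\varepsilon(A)+2\int G(f)1\{f\notin[2/A,A]\}.$$
Pass to the limit and then let $A\to\infty$. □

The variance in (19) is the information bound of Levit (1978). Our second theorem shows that for the main examples the conditions on $f$ cannot be weakened, whatever centering is used.

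**Theorem 2.** *Let $T=H$, or $T=I_\nu$ with $\nu>1/2$ and $\nu\ne1$, and let $w$ be as in Remark 1. Assume (K.i) and (K.iii). For any density $f$ the following are equivalent.*

*(a) Conditions (f.i) and (f.ii) hold.*

*(b) $\sigma^2<\infty$, and (19) holds for every admissible sequence.*

*(c) For every admissible sequence there are constants $c_n$ such that $T(\hat f_{n,h_n})-c_n=O_p(n^{-1/2})$.*

**Remark 3.** A finite information bound is not sufficient. Take probabilities $p_j$ with $\sum p_j\log^2p_j=\infty$, and let $f$ be the indicator of a set that meets each $Q_j$ in measure $p_j$. Then $\log f(X)=0$ almost surely, yet (c) fails for $T=H$.

### 3.1 Proof of Theorem 2

Corollary 2 shows that (a) implies (b), and (b) clearly implies (c). Assume (c). The constants may be taken to be medians $c_{n,h}$ of $T(\hat f_{n,h})$. There exist $t_0<\infty$ and $0<h_1\le1$ such that, for each fixed $h\le h_1$,
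$$\limsup_{n\to\infty}P\{\sqrt n\,|T(\hat f_{n,h})-c_{n,h}|>t_0\}\le1/4.\tag{20}$$
Otherwise we could find $h^{(k)}\le1/k$ and increasing $n_k\ge k(h^{(k)})^{-d}$ at which this probability, with $t_0=k$, exceeds $1/4$. Completing $h_{n_k}=h^{(k)}$ to an admissible sequence would contradict (c).

Let $U$ have density $K$, let $V$ be uniform on $[0,1]$, and let $X'$ be a copy of $X$, all independent of each other, of $X$ and of the sample. Put $Z_h(x)=E\Phi_1(f_h(x+hU))$.

*Step 1. For $h\le h_1$, $Z_h(X)$ is almost surely finite and*
$$E\{Z_h(X)-Z_h(X')\}^2\le11t_0^2.\tag{21}$$

Fix $h$ and a ball $B$ with $P\{X\in B\}>0$. Write $g=\hat f_{n,h}=\sum k_i$, $g_B=\sum k_i1_B(X_i)$ and $D_i=T(g)-T(g-k_i)$. By (11), $nD_1$ is the conditional expectation, given the sample, of
$$\xi_n=\Phi_1\big((g-Vk_1)(X_1+hU)\big).$$
Since $f_h(X_1+hU)>0$ almost surely, the law of large numbers gives $\xi_n\to\Phi_1(f_h(X_1+hU))$ in probability.

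Choose $s>2$ with $as<1$. We have $g\le\kappa h^{-d}$, and so $w(g)\le C_hg^{-a}$. By (11), exchangeability and Jensen's inequality,
$$E[1_B(X_1)|\xi_n|^s]\le C_hE\int g_B\,g^{-as}\le C_h\int\{K_h*(f1_B)\}^{1-as}.$$
The last integral is finite by (K.iii). By uniform integrability, $(Z_h1_B)(X)$ is square integrable and
$$E\left[1_B(X_1)\{nD_1-Z_h(X_1)\}^2\right]\to0.\tag{22}$$

Form a new sample $X_i^*$ by keeping the observations outside $B$ and redrawing those in $B$ independently from the law of $X$ given $X\in B$. Let $g^*$ be its kernel estimator, which has the same law as $g$. Condition on the indices and values of the observations outside $B$, and apply the Efron–Stein inequality to $T(g)-n^{-1}\sum(Z_h1_B)(X_i)$. By (22), its expected conditional variance is $o(1/n)$. Hence
$$\sqrt n\{T(g)-T(g^*)\}=n^{-1/2}\sum_{i=1}^n1_B(X_i)\{Z_h(X_i)-Z_h(X_i^*)\}+o_p(1)\to_dN(0,v_B),$$
where
$$v_B=E\left[\{Z_h(X)-Z_h(X')\}^21_B(X)1_B(X')\right]/P\{X\in B\}.$$
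By (20), the limit law gives mass at least $1/2$ to $[-2t_0,2t_0]$. This forces $v_B\le32t_0^2/\pi$. Letting $B$ increase to $\mathbb R^d$ proves (21). In particular $EZ_h^2(X)<\infty$.

*Step 2. Condition (f.ii) holds.*

This is trivial for $I_\nu$ with $\nu>1$. In the other cases fix $h=h_1$ and $m>d/\theta$, and put $w_0(u)=w(u\wedge1)$. By (K.iii), for $x\in Q_j$,
$$Ef_h(x+hU)\le p_j^*:=C\sum_l(1+|l|)^{-m}p_{j-l}.$$
The functions $-\log u$ and $u^{\nu-1}$ are convex and decreasing. Jensen's inequality therefore gives $w_0(p_j^*)\le C(1+|Z_h(X)|)$ almost surely on $\{X\in Q_j\}$. It follows that $\sum_jp_jw_0^2(p_j^*)<\infty$.

To replace $p_j^*$ by $p_j$, let $G_\eta(u)=uw_0^2(u\vee\eta)$ for $0<\eta<1$, and put $\Sigma_\eta=\sum_jG_\eta(p_j)<\infty$. Like $G_0$, the function $G_\eta$ is subadditive and satisfies $G_\eta(tu)\le\max(t,t^\theta)G_\eta(u)$. So $\sum_jG_\eta(p_j^*)\le C_1\Sigma_\eta$, with $C_1$ independent of $\eta$. For $R>1$, split the indices according to whether $p_j\ge p_j^*/R$ or not. This gives
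$$\Sigma_\eta\le R^{2a}\sum_jp_jw_0^2(p_j^*)+C_1R^{-\theta}\Sigma_\eta.$$
Choose $R$ with $C_1R^{-\theta}\le1/2$ and let $\eta\to0$.

*Step 3. Condition (f.i) holds.*

By (K.iii), $K(v+u)\le C(1+|u|)^{d+1}(1+|v|)^{-d-1}$. Let $f^*$ be the Hardy–Littlewood maximal function of $f$, which is finite almost everywhere. The theorem on approximate identities with an integrable radial majorant (Stein, 1970, Chapter III) gives
$$f_h(x+hu)\le C(1+|u|)^{d+1}f^*(x),$$
and shows that $f_h(x+hu)\to f(x)$ as $h\to0$, for each $u$ and almost every $x$.

By Step 2 and (15), $Ew_0^2(f_h(X+hU))=\int G_0(f_h)$ is bounded in $h\le1$. Since $U$ has all moments, for each $R$ the variables
$$\Phi_1(f_h(X+hU))\,1\{f^*(X)\le R\}$$
are bounded in $L^2$. They converge almost surely along any sequence $h\to0$, and hence in $L^1$. Conditioning on $X$ and letting $R\to\infty$ shows that $Z_h(X)\to\psi(X)$ in probability. Fatou's lemma and (21) give $E\{\psi(X)-\psi(X')\}^2<\infty$. Thus $E\psi^2(X)<\infty$, which for our functionals implies (f.i). □

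## 4 Laws of the Iterated Logarithm without Smoothness

The sum in (5) does not depend on $h$, so (7) and the Hartman–Wintner theorem give the following result.

**Corollary 3.** *Under the assumptions for (7), let $\hat h_n$ be any bandwidths, possibly data dependent, that almost surely lie in $\mathcal H_n$ for all large $n$. Then*
$$\limsup_{n\to\infty}\pm\frac{\sqrt n\,\{T(\hat f_{n,\hat h_n})-m_n(\hat h_n)\}}{\sqrt{2\log\log n}}=\sigma,\quad\text{a.s.}\tag{23}$$
*Here $m_n(\hat h_n)$ is the function $m_n$ evaluated at $\hat h_n$. It may be replaced by $T(f_{\hat h_n})$ if $\sup_{h\in\mathcal H_n}|B_n(h)|=o(\sqrt{\log\log n/n})$.*

**Example.** Let $T=I_2$ and assume (K.i) and (K.ii). Then (23) holds for every density with $\int f^3<\infty$. Since
$$B_n(h)=\frac1{nh^d}\int K^2-\frac1n\int f_h^2,$$
the centering $I_2(f_h)$ is allowed when $\underline h_n^d\sqrt{n\log\log n}\to\infty$. The LIL (41) of Mason (2003) concerns a single bandwidth sequence and a bounded $f$ satisfying a Hölder type condition, and it needs $h_n\sqrt{n\log\log n}/\log n\to\infty$.

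## 5 Application to the Estimation of Entropy

In this section we assume (K.i), (K.ii) and
$$\int f(\log^+f)^2<\infty,\qquad\sum_jp_j\log^2p_j<\infty.\tag{24}$$
The second condition holds if $E\log^2(1+|X|)<\infty$, as one sees by splitting the sum at $p_j=(2+|j|)^{-2d-2}$. Theorem 1 gives, almost surely and uniformly in $h\in\mathcal H_n$,
$$H(\hat f_{n,h})-H(f_h)=n^{-1}\sum_{i=1}^n\{\log f(X_i)-H(f)\}+B_n(h)+o\left(\sqrt{\log\log n/n}\right).$$
It remains to find the order of $B_n(h)$. With $U$ of density $K$ and independent of $X$, put
$$\Lambda_n(h)=E\log\left(1+\frac{K(U)}{nh^df_h(X+hU)}\right).$$

**Proposition 2.** *For $T=H$, under (K.i) and (24), and for $n^{-1}\le h^d\le1$,*
$$\frac{\Lambda_n(h)}8-\frac1{2n}\le B_n(h)\le\Lambda_n(h).$$

*Proof.* We view $B_n(h)$ as a mutual information, as do Goldfeld et al. (2020) for a fixed Gaussian kernel. Fix $y$ with $f_h(y)>0$. Let $\xi_i=K_h(y-X_i)/(nf_h(y))$ and $Y=\sum_{i=1}^n\xi_i$, so that $EY=1$. Then
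$$B_n(h)=\int f_h(y)E[Y\log Y]\,dy,\qquad\Lambda_n(h)=\int f_h(y)\,nE[\xi_1\log(1+\xi_1)]\,dy.$$
Jensen's inequality, conditionally on $X_1$, gives $E[Y\log Y]=nE[\xi_1\log Y]\le nE[\xi_1\log(1+\xi_1)]$. This is the upper bound.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Since $E[Y\mid X_1]=1+\xi_1-1/n$, we get
$$E[Y\log Y]\ge nE\,\Theta(\xi_1-1/n),\qquad\Theta(z)=(1+z)\log(1+z)-z\ge0.$$
For $z\ge0$, $\Theta(z)\ge\frac z2\log(1+z)$. So on $\{\xi_1\ge2/n\}$ we have $\Theta(\xi_1-1/n)\ge\frac18\xi_1\log(1+\xi_1)$. On the complement, $\xi_1\log(1+\xi_1)\le4/n^2$. Integrating against $f_h$ gives the lower bound. □

By Corollary 1, along an admissible sequence the entropy estimator centered at $H(f_{h_n})$ admits the linear representation with remainder $o_p(n^{-1/2})$ exactly when $\Lambda_n(h_n)=o(n^{-1/2})$. The remainder is almost surely $o(\sqrt{\log\log n/n})$ exactly when $\Lambda_n(h_n)$ is.

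**Remark 4.** Suppose in addition that $f$ and $K$ have compact support. Then $\Lambda_n(h)\le C/(nh^d)$ for $h\le1$, because $\log(1+x)\le x$. The variables $f_h(X+hU)$ are bounded in probability as $h\to0$, so a matching lower bound holds along admissible sequences. Hence the centering $H(f_{h_n})$ can be used in (19) if and only if $nh_n^{2d}\to\infty$, whereas the centering $m_n(h_n)$ needs only $nh_n^d\to\infty$.
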